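# A short proof of strong convergence for a modified inertial Tseng type method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Petrot, Khonchaliew and Suwannaprapa for an inertial viscosity Tseng method. The method seeks a zero, assumed to exist, of the sum of a monotone Lipschitz operator and a maximal monotone operator in a real Hilbert space. We show that a Tseng step absorbs a small displacement normal to the solution set. The triangle inequality, which usually yields only boundedness of the iterates, then yields their convergence, and no lemma on real sequences is needed. As in the original theorem, the viscosity weights $\alpha_n$ vanish and are not summable, and the inertial terms are $o(\alpha_n)$. The lower bounds on the other two weights are weakened to $\alpha_n/\delta_n\to0$, where $\delta_n$ is the weight of the Tseng step.

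*2010 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Monotone inclusion problem, inertial method, Tseng method, viscosity method, strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is monotone and Lipschitz continuous, and $B:H\to2^H$ is maximal monotone. The monotone inclusion problem asks for a point $x^*\in H$ with

$$0\in Ax^*+Bx^*. \tag{1.1}$$

Its solution set $\Omega$ is assumed to be nonempty. Splitting methods approach (1.1) through evaluations of $A$ and of the resolvents $J^B_\lambda=(I+\lambda B)^{-1}$.

In 2000, Tseng [16] added a correction to the forward-backward step. In its basic form, his step sends $z$ to $y$, where

$$w=J^B_\lambda(z-\lambda Az),\qquad y=w-\lambda(Aw-Az). \tag{1.2}$$

With suitable step sizes, the resulting iteration converges weakly. In 2018, Gibali and Thong [4] obtained strongly convergent variants with adaptive step sizes, one of them based on Moudafi's viscosity method [8]. In 2021, Kaewyong and Sitthithakerngkiet [5] studied a viscosity variant with an inertial term of the kind used by Alvarez and Attouch [1].

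In 2024, Petrot, Khonchaliew and Suwannaprapa [9] considered the update

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_ny_n,\qquad \alpha_n+\beta_n+\delta_n=1. \tag{1.3}$$

Here $f$ is a contraction with coefficient $\kappa$, and $y_n$ results from an adaptive Tseng step at the inertial point $z_n=x_n+\mu_n(x_n-x_{n-1})$. Their main theorem [9, Theorem 3.1] assumes that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\|z_n-x_n\|=o(\alpha_n)$, and that $\beta_n$ and $\delta_n$ are bounded away from zero. It concludes that $\{x_n\}$ converges strongly to the point $p=P_\Omega f(p)$.

Proofs of such theorems usually have three stages. The triangle inequality shows that $\{x_n\}$ is bounded. One or more recursions for $\|x_n-p\|^2$ are derived. Finally, a lemma on real sequences is applied, with its hypothesis checked by weak compactness. The last stage in [9] combines Xu's lemma [17] with Maingé's two-case argument [6]. For a related method, Tan and Qin [15] use the lemma of Saejung and Yotkaew [11], which packages these two tools. The shortest argument of this kind that we know is due to Sulaver [13, Lemmas 2.1 and 2.2], for a different viscosity iteration. It keeps the three stages, but uses a single recursion that retains the residual, and so avoids Maingé's argument.

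In this paper, we show that the first stage can be made to prove convergence. We move the term $\alpha_n(f(p)-p)$ into the Tseng step before taking norms. Since $f(p)-p$ is normal to $\Omega$ at $p$, the step absorbs this term (Lemma 3.3). Under the assumptions above, the triangle inequality then gives, for each $\varepsilon>0$ and all large $n$,

$$\|x_{n+1}-p\|\le\Big(1-\frac{1-\kappa}{3}\,\alpha_n\Big)\max\{\|x_n-p\|,\varepsilon\}.$$

Thus the iterates enter every ball around $p$ and stay there. The same proof works when the lower bounds on $\beta_n$ and $\delta_n$ are replaced by $\beta_n\ge0$, $\delta_n>0$ and $\alpha_n/\delta_n\to0$.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. An operator $T:H\to2^H$ is *monotone* if $\langle s-v,q-w\rangle\ge0$ whenever $s\in Tq$ and $v\in Tw$. It is *maximal monotone* if it also has no proper monotone extension.

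Besides Banach's contraction principle, we use only the following textbook facts; see [2, 14].

(i) Every bounded sequence in $H$ has a weakly convergent subsequence.

(ii) If $C\subset H$ is nonempty, closed and convex, then the metric projection $P_C$ is nonexpansive, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $x\in H$ and $y\in C$.

(iii) If $B$ is maximal monotone and $\lambda>0$, then $J^B_\lambda$ is single-valued, nonexpansive and defined on all of $H$ (Minty [7]).

The next lemma is a known consequence of the maximality of $A+B$ [10]. We include a direct proof.

**Lemma 2.1.** *Let $A:H\to H$ be monotone and $\nu$-Lipschitz, and let $B:H\to2^H$ be maximal monotone. Then $0\in(A+B)x$ if and only if*

$$\langle s,q-x\rangle\ge0\qquad\text{whenever } s\in(A+B)q. \tag{2.1}$$

*In particular, $(A+B)^{-1}0$ is closed and convex.*

*Proof.* Every zero satisfies (2.1), because $A+B$ is monotone. Conversely, assume (2.1) and take $t>0$ with $t\nu<1$. The contraction $q\mapsto J^B_t(x-tAq)$ has a fixed point $q$, and then $s:=(x-q)/t\in(A+B)q$. Now (2.1) gives $-\|x-q\|^2\ge0$, so $q=x$ and $s=0$. Finally, each inequality in (2.1) defines a closed convex set of points $x$. $\square$

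## 3. Main results

We state the algorithm of [9] with slightly wider parameter ranges. In [9], it is also required that $\beta_n>0$ and $\sup_n\mu_n<1$.

**Algorithm 3.1.** *Take $\alpha_n,\delta_n\in(0,1)$ and $\beta_n,\mu_n\ge0$ with $\alpha_n+\beta_n+\delta_n=1$. Given $x_0,x_1\in H$, $\lambda_1>0$ and $\theta\in(0,1)$, compute for $n\ge1$*

$$\begin{aligned}
z_n&=x_n+\mu_n(x_n-x_{n-1}),\\
w_n&=J^B_{\lambda_n}(z_n-\lambda_nAz_n),\\
y_n&=w_n-\lambda_n(Aw_n-Az_n),\\
x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\delta_ny_n,
\end{aligned}$$

*and*

$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\theta\|z_n-w_n\|}{\|Az_n-Aw_n\|},\lambda_n\Big\},&\text{if }Az_n\ne Aw_n,\\[2mm] \lambda_n,&\text{otherwise.}\end{cases} \tag{3.1}$$

The standing assumptions in this section are those of [9], namely $\Omega:=(A+B)^{-1}0\ne\emptyset$ and:

(A1) $A:H\to H$ is monotone and $\nu$-Lipschitz, where we may take $\nu>0$;

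(A2) $B:H\to2^H$ is maximal monotone;

(A3) $f:H\to H$ is $\kappa$-Lipschitz for some $\kappa\in[0,1)$.

We put

$$r_n:=\|z_n-w_n\|,\qquad v_n:=\frac{z_n-y_n}{\lambda_n}.$$

The first lemma collects standard properties of the Tseng step; compare [4, 12, 16] and [9, Lemmas 3.4 and 3.5].

**Lemma 3.2.** *The sequence $\{\lambda_n\}$ is nonincreasing with a limit $\lambda>0$, and $v_n\in(A+B)w_n$ for every $n$. For all large $n$ and all $p\in\Omega$,*

$$\|y_n-w_n\|\le\sqrt\theta\,r_n,\qquad \|y_n-p\|^2\le\|z_n-p\|^2-(1-\theta)r_n^2. \tag{3.2}$$

*Proof.* By (3.1) and (A1), $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\theta/\nu\}$. Hence $\lambda_n/\lambda_{n+1}\to1$, and for large $n$,

$$\|y_n-w_n\|=\lambda_n\|Az_n-Aw_n\|\le\theta\frac{\lambda_n}{\lambda_{n+1}}r_n\le\sqrt\theta\,r_n.$$

The definition of $w_n$ says that $z_n-\lambda_nAz_n-w_n\in\lambda_nBw_n$. Adding $\lambda_nAw_n$ gives $z_n-y_n\in\lambda_n(A+B)w_n$. By monotonicity, $\langle z_n-y_n,w_n-p\rangle\ge0$. Expanding both squares around $w_n$, we obtain for large $n$

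$$\|z_n-p\|^2-\|y_n-p\|^2=r_n^2-\|y_n-w_n\|^2+2\langle z_n-y_n,w_n-p\rangle\ge(1-\theta)r_n^2.\qquad\square$$

Adding $t_nu$ to $y_n$ could, in general, increase the distance to $p$ by $t_n\|u\|$. The next lemma gives a much better bound when $u$ is normal to $\Omega$ at $p$. It does not assume that $\{z_n\}$ is bounded.

**Lemma 3.3.** *Let $p\in\Omega$ and $u\in H$ satisfy $\langle u,x-p\rangle\le0$ for all $x\in\Omega$. Let $c,\varepsilon>0$, and let $t_n>0$ with $t_n\to0$. Then, for all large $n$,*

$$\|y_n+t_nu-p\|\le(1+ct_n)\max\{\|z_n-p\|,\varepsilon\}. \tag{3.3}$$

*Proof.* Put $R_n:=\max\{\|z_n-p\|,\varepsilon\}$. Suppose that (3.3) fails for infinitely many $n$, and consider only large indices of this kind. By (3.2),

$$(1+2ct_n)R_n^2<\|y_n+t_nu-p\|^2\le R_n^2-(1-\theta)r_n^2+2t_n\langle u,y_n-p\rangle+t_n^2\|u\|^2,$$

and therefore

$$2cR_n^2+(1-\theta)\frac{r_n^2}{t_n}<2\langle u,y_n-p\rangle+t_n\|u\|^2. \tag{3.4}$$

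Since $\|y_n-p\|\le R_n$, the right side is at most $2\|u\|R_n+t_n\|u\|^2$. The left side is at least $2cR_n^2$, so $R_n$ is bounded. Hence $y_n$ and $r_n^2/t_n$ are bounded too, and $r_n\to0$.

Pass to a further subsequence with $y_n\rightharpoonup x^*$. By Lemma 3.2, $\|y_n-w_n\|\le r_n$ and $\|v_n\|\le2r_n/\lambda$. Thus $w_n\rightharpoonup x^*$ and $v_n\to0$. Whenever $s\in(A+B)q$, monotonicity gives

$$0\le\langle s-v_n,q-w_n\rangle\to\langle s,q-x^*\rangle,$$

so $x^*\in\Omega$ by Lemma 2.1. Since $R_n\ge\varepsilon$, taking the limit in (3.4) gives $2c\varepsilon^2\le2\langle u,x^*-p\rangle\le0$, a contradiction. $\square$

**Theorem 3.1.** *Assume (A1)–(A3) and $\Omega\ne\emptyset$. Let $\{x_n\}$ be produced by Algorithm 3.1, with parameters satisfying*

*(C1) $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;*

*(C2′) $\alpha_n/\delta_n\to0$;*

*(C3) $\dfrac{\mu_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$.*

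*Then $\{x_n\}$ converges strongly to the unique point $p\in\Omega$ with $p=P_\Omega f(p)$.*

*Proof.* By Lemma 2.1, $P_\Omega$ is well defined. The contraction $P_\Omega f$ has a unique fixed point $p$, and $u:=f(p)-p$ satisfies $\langle u,x-p\rangle\le0$ for all $x\in\Omega$. With $t_n:=\alpha_n/\delta_n$, the update reads

$$x_{n+1}-p=\alpha_n\big(f(x_n)-f(p)\big)+\beta_n(x_n-p)+\delta_n(y_n+t_nu-p). \tag{3.5}$$

Fix $\varepsilon>0$, and put $c:=(1-\kappa)/3$ and $m_n:=\max\{\|x_n-p\|,\varepsilon\}$. For large $n$, (C3) gives $\|z_n-x_n\|\le c\alpha_n\varepsilon$, and so

$$\max\{\|z_n-p\|,\varepsilon\}\le(1+c\alpha_n)m_n.$$

Apply the triangle inequality to (3.5), and use Lemma 3.3 and $\delta_n+c\alpha_n\le1$. There is an $N$ such that, for all $n\ge N$,

$$\begin{aligned}
\|x_{n+1}-p\|&\le\big[\kappa\alpha_n+\beta_n+(\delta_n+c\alpha_n)(1+c\alpha_n)\big]m_n\\
&\le\big[\kappa\alpha_n+\beta_n+\delta_n+2c\alpha_n\big]m_n\\
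&=(1-c\alpha_n)\max\{\|x_n-p\|,\varepsilon\}.
\end{aligned} \tag{3.6}$$

If $n\ge N$ and $\|x_n-p\|>\varepsilon$, step $n$ therefore reduces the distance to $p$ by at least $c\varepsilon\alpha_n$. Since $\sum\alpha_n=\infty$, this cannot happen for every $n\ge N$. So $\|x_k-p\|\le\varepsilon$ for some $k\ge N$, and (3.6) gives $\|x_n-p\|\le\varepsilon$ for all $n\ge k$. As $\varepsilon$ was arbitrary, $x_n\to p$. $\square$

**Remark 3.1.** (a) Theorem 3.1 contains [9, Theorem 3.1]. That theorem assumes (C1), (C3) and the condition (C2) that $\beta_n,\delta_n\ge a$ for some $a>0$. In that case $\alpha_n/\delta_n\le\alpha_n/a\to0$.

(b) The choice $\beta_n=0$, which gives the method of [5], is also covered. It is excluded by (C2), as noted in [9, Remark 3.1].

(c) Condition (C2′) cannot be weakened to boundedness of $\alpha_n/\delta_n$. In $H=\mathbb R$, let $A=0$, let $B$ be the normal cone operator of $\{0\}$, and let $f\equiv1$. Take $\mu_n=0$, $\alpha_n=\delta_n=1/(n+2)$ and $x_0=x_1=1/2$. Then $y_n=0$ and $x_n=1/2$ for every $n$, whereas $\Omega=\{0\}$. Ratio conditions of this type, with similar examples, appear in [13, Theorem 4.1 and Proposition 5.5].

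**Remark 3.2.** The table compares the steps that follow the basic estimates (3.2), or their analogues. The proofs in [15] and [13] concern related iterations.

| Step | [9] | [15] | [13] | This paper |
|---|---|---|---|---|
| The triangle inequality yields | boundedness | boundedness | boundedness | convergence |
| Recursions for $\Vert x_n-p\Vert^2$ | three | two | one | none |
| Lemmas on real sequences | Xu, Maingé | Saejung–Yotkaew | its Lemma 2.2 | none |
| Transfer of a weak limit to $x_{n+1}$ | yes | yes | yes | no |
| Weak compactness argument | in each of two cases | once | once | once |

The simplification comes from the grouping (3.5) together with Lemma 3.3, a combination that we have not seen elsewhere. Two devices used along the way are known. Dividing the retained residual by the small parameter, as in (3.4), occurs in [13, Lemma 2.2]. Deducing convergence from a decrease of the distance outside a small ball is classical for projection methods; see, for example, Fukushima [3].

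**Remark 3.3.** To show that a weak cluster point $x^*$ lies in $\Omega$, the argument after (3.36) in [9] needs a term containing $J^B_{\lambda_n}(I-\lambda_nA)z_{n_j}-J^B_{\lambda_n}(I-\lambda_nA)x^*$ to vanish in the limit. This does not follow from $z_{n_j}\rightharpoonup x^*$ alone. In the proof above, Lemma 2.1 replaces that step.

## 4. Applications

The three applications in [9, Section 4] remain valid with (C2′) in place of (C2). In this section we assume (A3), (C1), (C2′) and (C3). We take $B=N_C$, the normal cone operator of a nonempty closed convex set $C\subset H$. This operator is maximal monotone, and $J^B_\lambda=P_C$ for every $\lambda>0$; see [2].

**4.1. Variational inequality problem.** Let $A$ satisfy (A1). Then $\Omega$ consists of the points $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. If there is such a point, Theorem 3.1 gives $x_n\to p=P_\Omega f(p)$.

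**4.2. Convex minimization problem.** Let $g:H\to\mathbb R$ be convex and Fréchet differentiable with a Lipschitz gradient, and take $A=\nabla g$. Then (A1) holds and $\Omega=\arg\min_Cg$. If the minimum is attained, $\{x_n\}$ converges strongly to the minimizer $p=P_\Omega f(p)$.

**4.3. Split feasibility problem.** Let $L$ be a bounded linear operator from $H$ to a real Hilbert space $H_2$. Let $Q\subset H_2$ be closed and convex with $C\cap L^{-1}Q\ne\emptyset$. The convex function $g(x)=\frac12\|(I-P_Q)Lx\|^2$ has the Lipschitz gradient $A=L^*(I-P_Q)L$, and its minimizers over $C$ form the set $\Omega=C\cap L^{-1}Q$. By Section 4.2, $x_n\to p=P_\Omega f(p)$.

## 5. Conclusions

We have proved the strong convergence theorem of [9], with (C2) weakened to $\alpha_n/\delta_n\to0$. Beyond the standard properties of the Tseng step, the proof consists of one weak compactness argument, in Lemma 3.3, and one application of the triangle inequality, in (3.6). It requires no preliminary bound on the iterates, no recursion for their squared distances to the limit, and no lemma on real sequences.

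## References

[1] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

[2] Bauschke, H. H.; Combettes, P. L. *Convex analysis and monotone operator theory in Hilbert spaces.* Second edition. Springer, Cham, 2017.

[3] Fukushima, M. A relaxed projection method for variational inequalities. *Math. Programming* **35** (1986), 58–70.

[4] Gibali, A.; Thong, D. V. Tseng type methods for solving inclusion problems and its applications. *Calcolo* **55** (2018).

[5] Kaewyong, N.; Sitthithakerngkiet, K. Modified Tseng's method with inertial viscosity type for solving inclusion problems and its application to image restoration problems. *Mathematics* **9** (2021).

[6] Maingé, P. E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16** (2008), 899–912.

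[7] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962), 341–346.

[8] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[9] Petrot, N.; Khonchaliew, M.; Suwannaprapa, M. Modified inertial Tseng type method for zeros of the sum of monotone operators in Hilbert spaces. *Carpathian J. Math.* **40** (2024), no. 2, 399–417.

[10] Rockafellar, R. T. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.* **149** (1970), 75–88.

[11] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

[12] Solodov, M. V.; Svaiter, B. F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* **7** (1999), 323–345.

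[13] Sulaver, E. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026).

[14] Takahashi, W. *Introduction to nonlinear and convex analysis.* Yokohama Publishers, Yokohama, 2009.

[15] Tan, B.; Qin, X. Strong convergence of an inertial Tseng's extragradient algorithm for pseudomonotone variational inequalities with applications to optimal control problems. arXiv:2007.11761 (2020).

[16] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[17] Xu, H. K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.
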